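# Capacity Scaling of the Massive MIMO Uplink with Unknown Wishart Covariances

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article measures what the differences between users' channel covariances are worth to a massive MIMO uplink when these covariances must be learned. There are $p$ antennas and no feedback, and the covariances are independent Wishart matrices with $r$ degrees of freedom. The fading changes every $\tau\ge2$ symbols, and the covariances every $L$ fading blocks. When all parameters, including a signal-to-noise ratio of at least one, are polynomially bounded in $p$, we determine the sum capacity within a factor $O(\log^2p)$. For $r\asymp p$, fixed $\tau$ and enough users, it is $\min(L^{1/3},p^{1/2})$ up to that factor. The converse covers every code and every receiver, and a quadratic kernel receiver attains the lower bound. For long-lived covariances, under further growth conditions on $r$ and $\tau$, we obtain the exact leading constant through an equivalence with a spiked Wigner channel.**

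## I. Introduction

A base station with many antennas can separate many users, provided it knows their channels. A fading block of $\tau$ symbols holds only $\tau$ orthogonal pilots, however, and users who share a pilot contaminate one another [1]. Under isotropic fading no coding scheme does better than about $\tau$ data streams [2]. A main hope of passing this limit is that users have different spatial covariances [3], [4].

Björnson, Hoydis and Sanguinetti [5] proved that a fixed number of users with asymptotically linearly independent covariances achieve unbounded rates despite pilot contamination. Simple equalizers share this property [6], [7], and [8] studies growing numbers of users with random low-rank covariances. These results give the receiver the covariances, or at least their diagonals. Yet covariances are large matrices with a finite lifetime. Rates achievable with estimated covariances are computed in [9], and [5, Remark 2] suggests that about as many observations as antennas are needed. Noncoherent converses exist for other models, such as wideband isotropic fading [10] and sparse channels at high SNR [11]. We know of no published converse showing how the sum capacity of many users depends on the lifetime of their covariances.

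Couillet and Kammoun [12] challenged the need to estimate covariances at all. They showed that squared inner products cluster zero-mean Gaussian vectors by covariance from a single observation of each (see also [13]), and proposed this as a way to handle pilot contamination with very few observations. Their analysis concerns the grouping step. It leaves open the question that motivated it: *how much rate can a limited number of channel observations buy, and can any method buy more than the quadratic kernel?*

We answer this question for a finite-scattering model with independent Wishart covariances and no feedback. Theorem 1 gives the sum capacity within a factor $O(\log^2p)$ for all polynomial growth rates of the parameters. A quadratic kernel receiver is optimal to this accuracy, even among blind and iterative receivers, and even if the users cooperate. Under additional growth conditions, Theorem 2 gives a single-letter formula for the capacity once the covariances last long enough. All proofs are in Section III and the Appendix.

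## II. Main Results

Time is divided into independent *frames* of $L$ blocks of $\tau$ symbols, and $N=L\tau$. In block $t$, user $i\in\{1,\dots,n\}$ sends $x_{it}\in\mathbb C^\tau$, and the base station receives

$$
Y_t=\sum_{i=1}^n h_{it}x_{it}^{\mathsf T}+W_t\in\mathbb C^{p\times\tau},\qquad h_{it}=r^{-1/2}A_ig_{it}. \tag{1}
$$

The entries of $A_i\in\mathbb C^{p\times r}$, $g_{it}\in\mathbb C^r$ and $W_t$ are independent $\mathcal{CN}(0,1)$. The columns of $A_i$ are the signatures of $r$ scatterers. Within a frame, user $i$ therefore has covariance $C_i=A_iA_i^*/r$. We write

$$
\Delta_i=C_i-I_p,\qquad v=\frac pr,\qquad D=\mathbb E\operatorname{tr}\Delta_i^2=\frac{p^2}{r}.
$$

The quantity $D$ is the analogue of $\operatorname{tr}(C_a^\circ)^2$ in [12].

Nobody is told the $A_i$ or the $g_{it}$, and there is no feedback. The sum capacity, in nats per symbol, is

$$
\mathcal C=\frac1N\sup\Big\{I(x;Y):\ \mathbb E\sum_{i,t}\|x_{it}\|^2\le N\rho\Big\}.
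$$

This definition lets the users cooperate. Our lower bounds use independent users, so every result also holds without cooperation.

*Assumption 1 (Growth Rate):* We have $p\ge2$, and $n,r,\tau,L,\rho\in[1,p^\kappa]$ for a fixed $\kappa$.

Below, $c$ and $K$ are positive constants that may change from line to line. They depend only on $\kappa$, and on the exponent $a$ of Assumption 2 when it is in force.

*Theorem 1 (Scaling Law):* Let Assumption 1 hold, let $\tau\ge2$, and set

$$
\Psi=\min\Big\{N,\ \sqrt{vN},\ (v^2\tau N)^{1/3},\ \sqrt{\tau D}\Big\}.
$$

Then

$$
c\,\min\{n,p,\tau+\Psi\}\ \le\ \mathcal C\ \le\ K(\log p)^2\min\{n,p,\tau+\Psi\}.
$$

The upper bound also holds for $\tau=1$.

Orthogonal pilots provide the term $\tau$, and $\Psi$ is the gain from covariance diversity. It is best read through the elementary identity

$$
\min(p,\Psi)=\max_{T\in[1,r]}\ \min\Big\{\frac NT,\ vT,\ v\sqrt{\tau T}\Big\}. \tag{2}
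$$

With $T$ channel observations per user, the receiver of Section III separates about $v\min(T,\sqrt{\tau T})$ users, while a frame has room to observe $N/T$ users. Theorem 1 says that no scheme improves on this compromise by more than a factor $O(\log^2p)$.

*Remark 1 (Relation to Kernel Clustering):* Take $r\asymp p$, fixed $\tau\ge2$ and $n\ge\sqrt p$. Up to logarithms, the capacity is $\min(L^{1/3},p^{1/2})$. For $L\ll p^{3/2}$ this rate is reached with $T\asymp L^{2/3}\ll p$ observations per user, far too few for a consistent sample covariance. This supports the thesis of [12] that inner products can replace covariance estimation. But although grouping may need only one observation per user, a sum rate $k$ needs frames of about $k^3$ blocks, at any polynomial power.

We next identify the capacity precisely for long frames.

*Assumption 2 (Short Blocks):* For a fixed $a\in(0,1)$, $p^a\le r\le p^{2-a}$ and $\tau\le p^{a/400}$.

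Let $G$ be a $\tau\times\tau$ Hermitian matrix with density proportional to $\exp(-\frac12\operatorname{tr}G^2)$. Define the capacity of the spiked Wigner channel by

$$
\phi_\tau(E)=\sup\big\{I(w;ww^*+G):\ w\in\mathbb C^\tau,\ \mathbb E\|w\|^2\le E\big\}.
$$

This function is concave and nondecreasing, with $\phi_\tau(0)=0$.

*Theorem 2 (Random Matrix Equivalent):* Let Assumptions 1 and 2 hold, and set $\eta=\rho/(1+\rho)$. If $L\ge p^{a/2}nr$, then for all large $p$,

$$
\Big|\,\mathcal C-\frac n\tau\,\phi_\tau\Big(\frac{\eta\tau\sqrt D}{n}\Big)\Big|\le Kp^{-a/400}\sqrt D .
$$

The upper bound on $\mathcal C$ holds without the condition on $L$.

*Corollary 1 (Explicit Constants):* Let Assumptions 1 and 2 hold, and let $p\to\infty$.

(i) If $\tau$ is fixed, $n/\sqrt D\to\infty$ and $L\ge p^{a/2}nr$, then

$$
\mathcal C\sim\eta\sqrt{\tfrac12D\log\big(n/\sqrt D\big)}.
$$

(ii) If $\tau/\log p\to\infty$, $n\ge\sqrt{\tau D}$ and $L\ge p^{1+a}\sqrt r$, then

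$$
\mathcal C\sim\chi\,\eta\,p\sqrt{\tau/r},\qquad \chi=\max_{s\ge1}\frac{\log s+1/(2s)}{\sqrt s}\approx0.766 .
$$

If instead $L\le p^{1-a}\sqrt r$, Theorem 1 gives $\mathcal C=o(\sqrt D)$. In the setting of (ii) there is thus a transition near $L=p\sqrt r$. A polynomial factor below it, almost all of this capacity is lost. A polynomial factor above it, learning costs nothing to leading order.

## III. Application to Pilot Decontamination

We describe the kernel receiver and prove the lower bound of Theorem 1. It suffices to take $\rho=1$. Let $m=\lfloor\tau/2\rfloor$, and serve $k=mq$ users in three steps.

(i) In each of the first $qT$ blocks, $m$ users send the symbol $1$, each alone in one slot. This gives $T$ observations $\hat h_i^{(s)}\sim\mathcal{CN}(0,C_i+I)$ of every served user, independent given $C_i$.

(ii) Each remaining block has $m$ pilot slots and $m$ data slots. A pilot slot is shared by $q$ users, each sending $q^{-1/2}$. In a data slot, every user sends $k^{-1/2}d_i$, with fresh independent $d_i\sim\mathcal{CN}(0,1)$.

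(iii) Let $z$ be the vector received in the pilot slot of user $i$, and $y$ the vector received in a data slot of the same block. The receiver computes

$$
\hat d_i=z^*F_iy,\qquad F_i=\frac1T\sum_{s=1}^T\Big(\hat h_i^{(s)}\hat h_i^{(s)*}-\frac{\|\hat h_i^{(s)}\|^2}{p}I\Big). \tag{3}
$$

This statistic uses only inner products of received vectors. It is a polarized form of the centered quadratic kernel of [12], and a bilinear equalizer in the sense of [6].

Fix a user and drop its index. Put

$$
\alpha=\mathbb E\,h^*Fh,\quad \beta_0=\mathbb E\|F\|_F^2,\quad \beta_1=\mathbb E\|Fh\|^2,\quad \beta_2=\mathbb E|h^*Fh|^2 .
$$

The other channels are independent of $(F,h)$, symmetric, and of covariance $I$. Hence $\mathbb E\hat d\,\bar d=\alpha/\sqrt{kq}$ and

$$
\mathbb E|\hat d|^2=\frac1k\sum_j\mathbb E|z^*Fh_j|^2+\mathbb E\|Fz\|^2,\qquad \mathbb E\|Fz\|^2\le\frac{\beta_1}q+2\beta_0 .
$$

In the sum, the user itself contributes at most $\beta_2/q+2\beta_1$. A user on another pilot contributes $\mathbb E\|Fz\|^2$. Another user on the same pilot contributes at most $\mathbb E\|Fz\|^2+2\beta_0$. Indeed $\operatorname{tr}F=0$, and $h_j$ is a standard Gaussian vector times an independent scalar whose fourth moment is at most $2$.

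The linear estimation bound for Gaussian inputs [16] now gives

$$
I(d;\hat d)\ge\frac{|\mathbb E\hat d\,\bar d|^2}{\mathbb E|\hat d|^2}\ge\frac{\alpha^2}{\beta_2+K(kq\beta_0+k\beta_1)}. \tag{4}
$$

The same calculation applies to $k=\min(n,p,m)$ users with separate pilots, no step (i), and $F=I$. There $q=1$, $\alpha=\beta_0=\beta_1=p$ and $\beta_2\le4p^2$. The data symbols are independent, so $I(x;Y)$ is at least the sum of the $I(d;\hat d)$. This proves $\mathcal C\ge c\min(n,p,\tau)$.

Now take $F$ as in (3), with $T\le r$. Let $C^\circ$ be the traceless part of $C$. Then $\mathbb E[F|C]=C^\circ$, so $\alpha=\mathbb E\|C^\circ\|_F^2=(p^2-1)/r$. Moreover,

$$
\begin{aligned}
\mathbb E[\|F\|_F^2\mid C]&\le\|C^\circ\|_F^2+2(\operatorname{tr}C+p)^2/T,\\
\mathbb E[(\operatorname{tr}FC)^2\mid C]&\le\|C^\circ\|_F^4+(1+\|C\|)^2\|C^\circ\|_F^2/T,\\
\mathbb E[|h^*Fh|^2\mid F,C]&\le(\operatorname{tr}FC)^2+\|C\|^2\|F\|_F^2 .
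\end{aligned}
$$

We use the standard bounds $\mathbb E\|C\|^4\le K(1+v)^4$ and $\mathbb E(\operatorname{tr}C)^4\le Kp^4$, and the bound $\mathbb E\|C^\circ\|_F^4\le KD^2$ from (10) below. Since $D\le p^2/T$, Cauchy–Schwarz yields

$$
\beta_0\le\frac{Kp^2}T,\qquad\beta_1\le\frac{K(1+v)p^2}T,\qquad\beta_2\le KD^2+\frac{K(1+v)^2p^2}T .
$$

As $D=pv$, (4) becomes

$$
I(d;\hat d)\ge c\Big(1+\frac{k(q+v)}{v^2T}\Big)^{-1}. \tag{5}
$$

Let $k_*=\min(n,p,\Psi)$. If $k_*\le8\tau$, separate pilots already prove the lower bound. Otherwise choose

$$
q=\lfloor k_*/(4\tau)\rfloor,\qquad T=\min\{r,\lfloor L/(2q)\rfloor\}.
$$

Then $k_*/24\le k\le k_*$ and $q\le L/4$. Step (i) takes at most half the frame, and $T\ge\min(r,N/k_*)$. The definition of $k_*$ gives $k_*^2/\tau\le v^2T$ and $k_*\le vT$. So (5) is at least $c$, and $\mathcal C\ge ck_*$. Since $\min\{n,p,\tau+\Psi\}\le\tau+k_*\le2k_*$, the lower bound follows. ∎

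## IV. Concluding Remarks

In model (1), covariance diversity is a resource whose value is set by how long it lasts, and the quadratic kernel extracts that value up to a factor $O(\log^2p)$. The cube root has a short explanation. Describing the $k$ strongest signals of a block costs about $k$ nats per symbol. The remaining signals look almost isotropic to anyone who has seen only one frame, and they reveal at most about $v^2\tau N/k^2$ nats per symbol.

The logarithmic gap and the exact constant for short frames remain open. Our converses do not cover feedback, or structured covariances such as the Toeplitz matrices of calibrated linear arrays, which should be easier to learn.

## Appendix

### A. Preliminaries

We identify matrices with their vectorizations. Let $\gamma_B=\mathcal{CN}(0,B\otimes I_p)$ denote the law, and the density, of a matrix with $p$ independent $\mathcal{CN}(0,B)$ rows. We write $\mathrm{KL}(\Sigma\|\Sigma')$ for the divergence between centered complex Gaussian laws.

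We use the covering bound familiar from [17]. If $\zeta$ is a discrete function of $\xi$, then for any laws $Q_\zeta$,

$$
I(\xi;y)\le H(\zeta)+\mathbb E\,\mathrm{KL}(P_{y|\xi}\|Q_\zeta). \tag{6}
$$

Bounding the divergence by its symmetrization gives

$$
\mathrm{KL}(\Sigma\|\Sigma')\le\|\Sigma^{-1}\|\,\|\Sigma'^{-1}\|\,\|\Sigma-\Sigma'\|_F^2 . \tag{7}
$$

If $I+F\succeq p^{-K}I$, treating separately the eigenvalues of $F$ above and below $-1/2$ gives

$$
\mathrm{KL}(I+F\|I)=\operatorname{tr}F-\log\det(I+F)\le K\log p\,\|F\|_F^2 . \tag{8}
$$

For Hermitian $X$ and standard complex Gaussian $\zeta$, Bernstein's inequality reads

$$
\mathbb P\big(|\zeta^*X\zeta-\operatorname{tr}X|>K(\|X\|_F\sqrt t+\|X\|t)\big)\le2e^{-t}. \tag{9}
$$

Write $\Delta_i=r^{-1}\sum_jX_j$, where $X_j$ is the centered outer product of column $j$ of $A_i$. The variables $\operatorname{tr}X_jX_l$, $j\le l$, are uncorrelated. Their variance is $p^2$ for $j<l$ and $O(p^3)$ for $j=l$. Thus

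$$
\mathbb E\|\Delta_i\|_F^2=D,\qquad \operatorname{Var}\|\Delta_i\|_F^2\le KD^2/p . \tag{10}
$$

*Rounding.* A $\tau\times\tau$ matrix with $p^{-K}I\preceq B\preceq p^KI$ can be rounded upward to $\hat B\succeq B$, to any prescribed inverse polynomial accuracy, with $H(\hat B)\le K\tau^2\log p$. We take the accuracy fine enough that $\gamma_B\le2\gamma_{\hat B}$.

*Lemma 1 (Counting Parameters):* Let $P\ge\max(d,2)$, and let $\xi$ take values in a subset of $\mathbb R^d$, with $\mathbb E\|\xi\|\le P$. Suppose that $y|\xi\sim\mathcal{CN}(0,\Sigma(\xi))$, where $\Sigma\succeq I/P$ is $P$-Lipschitz in Frobenius norm. Then $I(\xi;y)\le Kd\log P$.

*Proof:* Let $\zeta\in\mathbb Z^d$ index the cube of side $P^{-4}$ containing $\xi$. Each coordinate has absolute mean at most $P^5+1$, hence entropy at most $K\log P$. Let $Q_\zeta$ be the output law at a fixed admissible point of that cube. By (7), the divergence in (6) is at most one. ∎

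*Bounded inputs.* In the converses we may assume $\|x\|^2\le p^K$. Indeed, the complementary event has probability $q\le N\rho p^{-K}$. Revealing it costs $\log2$, and by the Gaussian entropy bound it contributes at most $qpN\log(1+\rho/q)\le1$ for large $K$. Conditioning on $\|x\|^2\le p^K$ preserves the power constraint.

*Few active users.* Let $Y^S$ be the output produced by sets of users $S_t(x)$ alone, with noise variance at least $1/p$. Write $A=[A_1,\dots,A_n]$. Comparison with the weights $n^{-|S|}$ gives $H(S_t)\le1+\mathbb E|S_t|\log n$. Given $S_t$ and $A$, apply Lemma 1 with $d=2\tau|S_t|$ and $P=p^K(1+\max_i\operatorname{tr}C_i)$. Averaging gives

$$
I(x;Y^S)\le\sum_tI(x;Y_t^S|A)\le K\log p\sum_t\big(1+\tau\,\mathbb E|S_t|\big). \tag{11}
$$

*Strong and weak users.* Fix $\delta>0$ and $\sigma^2=1-1/p$. In block $t$, start with all users weak, and define

$$
B_t=\sigma^2I+\sum_{i\text{ weak}}x_{it}x_{it}^*,\qquad u_{it}=B_t^{-1/2}x_{it}.
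$$

While some weak user has $\|u_{it}\|^2>\delta$, declare it strong and update $B_t$. Each step multiplies $\det B_t$ by $1-\|u_{it}\|^2\le e^{-\delta}$. There are therefore at most $K\tau\log p/\delta$ strong users. Setting $u_{it}=0$ for them, we end with

$$
\|u_{it}\|^2\le\delta,\qquad I-\sum_iu_{it}u_{it}^*=\sigma^2B_t^{-1}\succeq p^{-K}I. \tag{12}
$$

Write $Y=Y^{\rm s}+Y^{\rm w}$. The two parts carry the strong and weak signals, with independent noises of variances $1/p$ and $\sigma^2$. Given $x$ and $A$, the whitened output $(B_t^{-1/2}\otimes I)Y_t^{\rm w}$ has covariance

$$
I+\Delta(\theta_t),\qquad\text{where }\ \Delta(\theta)=\sum_i\theta_i\otimes\Delta_i,\quad\theta_{it}=u_{it}u_{it}^* . \tag{13}
$$

### B. Proof of the Upper Bound in Theorem 1

The key step limits what $d$ noiseless linear combinations of the scatterer signatures can predict about a new block of weak signals.

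*Lemma 2 (Limited Prediction):* Let $u_1,\dots,u_n$ be deterministic and satisfy (12). Put $B_0=I-\sum_iu_iu_i^*$ and $Y=A\Gamma+W$, where $W\sim\gamma_{B_0}$ and $\Gamma\in\mathbb C^{nr\times\tau}$ has blocks $g_iu_i^{\mathsf T}/\sqrt r$. Let $Z=AV$ for a deterministic isometry $V\in\mathbb C^{nr\times d}$. There is a constant $K_1$ such that, if $r\ge K_1\tau\log p$,

$$
I(Z;Y)\le K\log p\,(\tau^2+v^2\delta^2d).
$$

*Proof:* Write $Y=ZS+Y'$ with $S=V^*\Gamma$. Given $g$, the remainder $Y'$ is independent of $Z$ and has law $\gamma_R$, where

$$
z^*Rz=z^*B_0z+\|(I-VV^*)\Gamma\bar z\|^2 .
$$

Let $V_i$ be the $r\times d$ blocks of $V$. The vector $s=\operatorname{vec}S$ is $\mathcal{CN}(0,Q/r)$, with $Q=\sum_iu_iu_i^*\otimes V_i^*V_i$. Since $\sum_iV_i^*V_i=I_d$,

$$
\|Q\|\le\delta,\qquad\operatorname{tr}Q\le\delta d. \tag{14}
$$

Given $Z$, the matrix $ZS$ is Gaussian with covariance $J_Z=r^{-1}(I\otimes Z)Q(I\otimes Z)^*$. We have $\mathbb EJ_Z=J\otimes I_p$, where $J=r^{-1}\sum_i\|V_i\|_F^2u_iu_i^*$, and $\mathbb ER+J=I$.

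For a unit vector $z$, the covariance of $\Gamma\bar z$ has trace at most $1$ and norm at most $1/r$. By (9) and a $1/4$-net, the event $\|R-\mathbb ER\|>1/2$ has probability at most $2\cdot9^{2\tau}e^{-cr}$. On this event let $\hat R$ be a special symbol, and otherwise let it be the rounding of $R$. As $Z$ is independent of $\hat R$,

$$
I(Z;Y)\le I(Z;Y|\hat R).
$$

Given the special symbol, the information is at most $\|B_0^{-1}\|$ times the conditional mean of $\|A\Gamma\|_F^2$. By Cauchy–Schwarz, this case contributes at most one when $K_1$ is large.

Consider another value of $\hat R$, of probability $\pi_0$. The conditional density of $Y$ given $(Z,\hat R)$ is at most

$$
\frac2{\pi_0}\,\mathbb E_S\,\gamma_{\hat R}(Y-ZS),
$$

where $S$ now has its unconditional law. This expectation is the density of $\mathcal{CN}(0,\hat R\otimes I+J_Z)$. We compare it with $\gamma_B$, for $B=\hat R+J$, which does not depend on $Z$ and satisfies $I/2\preceq B\preceq3I$. Set

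$$
F=(B^{-1/2}\otimes I)(J_Z-\mathbb EJ_Z)(B^{-1/2}\otimes I),\qquad\tilde y=(B^{-1/2}\otimes I)\operatorname{vec}Y .
$$

Because $I-(I+F)^{-1}\preceq F$, the logarithm of the ratio of these two Gaussian densities is at most

$$
-\log\det(I+F)+\tilde y^*F\tilde y. \tag{15}
$$

We average (15) given $g$. We have $\mathbb EF=0$, and an entrywise calculation gives $\mathbb E\|J_Z-\mathbb EJ_Z\|_F^2=v^2\|Q\|_F^2$. By (8) and (14), the first term has mean at most $Kv^2\delta^2d\log p$.

Only $ZS$ contributes to the mean of the second term, since $Y'$ is centered and independent of $Z$. Apply the identity

$$
\mathbb E[Z^*ZXZ^*Z]=p^2X+p(\operatorname{tr}X)I
$$

to each $d\times d$ block $X$ of $Q$. With $s'=(B^{-1}\otimes I)s$, it gives

$$
\mathbb E[\tilde y^*F\tilde y\mid g]=\frac{p^2}r\,s'^*Qs'\le\frac{4p^2\delta}r\|s\|^2 .
$$

The mean of this bound is at most $4v^2\delta^2d$. Finally, $\log(2/\pi_0)$ contributes at most $\log2+H(\hat R)\le K\tau^2\log p$ on average. ∎

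We now prove the six bounds contained in the theorem.

*The terms $p$, $n$ and $N$.* The Gaussian entropy bound gives $\mathcal C\le p\log(1+\rho)$, and (11) gives $\mathcal C\le Kn\log p$. Given $x$ and $g$, the $p\times N$ output has law $\gamma_\Xi$ for an $N\times N$ matrix $\Xi\succeq I$. Lemma 1 with $\xi=\Xi$ gives $\mathcal C\le KN\log p$.

*The term $\sqrt{vN}$.* Here we classify users for the whole frame. While a weak user has $\ell_i:=\sum_t\|u_{it}\|^2>\ell$, declare it strong in every block. Each step lowers $\sum_t\log\det B_t$ by at least $\ell$, so there are at most $KN\log p/\ell$ strong users. The two outputs involve disjoint users and are independent given $x$. Hence $I(x;Y)\le I(x;Y^{\rm s})+I(x;Y^{\rm w})$.

Given $x$ and $g$, the whitened weak output has law $\gamma_{I+F}$, where $F$ has blocks

$$
F_{st}=\sum_iu_{is}u_{it}^*\big(g_{it}^*g_{is}/r-\mathbf 1_{s=t}\big).
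$$

Thus $\mathbb E_g\|F\|_F^2=\sum_i\ell_i^2/r\le\ell N/r$. Use (6) with the reference law $\bigotimes_t\gamma_{\hat B_t}$, then convexity of the divergence and (8). This gives

$$
I(x;Y^{\rm w})\le K\log p\,(L\tau^2+v\ell N).
$$

Together with (11) and the choice $\ell=\sqrt{N/v}$, we obtain

$$
\mathcal C\le K\log^2p\,\big(\tau+\sqrt{vN}\big). \tag{16}
$$

*The terms $\sqrt{\tau D}$ and $(v^2\tau N)^{1/3}$.* Return to the blockwise classification (12). With $\mathcal P_t=(Y^{\rm s},Y^{\rm w}_1,\dots,Y^{\rm w}_{t-1})$, the chain rule gives

$$
I(x;Y)\le I(x;Y^{\rm s})+\sum_t\big[I(x;Y_t^{\rm w})+I(\mathcal P_t;Y_t^{\rm w}|x)\big].
$$

By (11), the first term is at most $KL\log^2p\,(1+\tau^2/\delta)$. Given $x$ and $g$, the law of $Y_t^{\rm w}$ is determined by a $\tau\times\tau$ row covariance. Lemma 1 therefore gives $I(x;Y_t^{\rm w})\le K\tau^2\log p$.

We bound the last term in two ways. First, by (8) and (13),

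$$
I(\mathcal P_t;Y_t^{\rm w}|x)\le I(A;Y_t^{\rm w}|x)\le KD\log p\ \mathbb E\sum_i\|u_{it}\|^4\le KD\delta\tau\log p .
$$

Taking $\delta=\sqrt{\tau/D}$ proves $\mathcal C\le K\log^2p\,(\tau+\sqrt{\tau D})$.

Second, given $x$, $\mathcal P_t$ is a noisy version of $A\Gamma'$, where $\Gamma'$ has at most $2N$ columns. This matrix involves none of the $g_{it}$ of the users who are weak in block $t$, so it is independent of $(A,Y_t^{\rm w})$. Condition on $\Gamma'$ and apply Lemma 2, with $V$ spanning its range. For $r\ge K_1\tau\log p$, we obtain

$$
\mathcal C\le K\log^2p\,\Big(\tau+\frac\tau\delta+\frac{v^2\delta^2N}\tau\Big).
$$

The choice $\delta^3=\tau^2/(v^2N)$ proves the cube-root bound.

Suppose finally that $r<K_1\tau\log p$. If $\sqrt{vN}\le\tau$, then (16) suffices. Otherwise combine (16) with $\mathcal C\le Kp\log p$ and $p=vr$:

$$
\mathcal C\le K(p\log p)^{1/3}\big(\sqrt{vN}\log^2p\big)^{2/3}\le K\log^2p\,(v^2\tau N)^{1/3}.\qquad∎
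$$

### C. Proof of Theorem 2

We first compare signalling through a covariance with signalling through a mean. The interpolation used is that of Nourdin, Peccati and Viens [18].

*Lemma 3 (Gaussian Comparison):* Let $y|\xi\sim\mathcal{CN}(0,\Sigma_\xi)$. Let $b_\xi$ be vectors in a real Euclidean space with standard Gaussian vector $\mathbf G$. Suppose that, for all $\xi,\xi'$,

$$
\|\Sigma_\xi-I\|\le\epsilon\le\tfrac14,\qquad|b_\xi|^2\le R,\qquad\big|\|\Sigma_\xi-\Sigma_{\xi'}\|_F^2-|b_\xi-b_{\xi'}|^2\big|\le\epsilon R .
$$

Suppose also that a map $\xi\mapsto[\xi]$ takes at most $e^\Lambda$ values, with $\Lambda\ge1$, and that $|b_\xi-b_{[\xi]}|\le\beta\sqrt R$, with $\beta\le1$. Then

$$
|I(\xi;y)-I(\xi;b_\xi+\mathbf G)|\le K\big((\epsilon+\beta)R+\epsilon\Lambda\big).
$$

*Proof:* Let $\pi$ be the law of $\xi$ and $f_\xi$ the conditional density of $y$. Define

$$
\mathcal J=-\mathbb E\log\int\frac{f_{[\xi']}(y)}{f_\xi(y)}\,\pi(d\xi').
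$$

The standard variational bounds on mutual information give

$$
\mathcal J-\mathbb E\,\mathrm{KL}(\Sigma_\xi\|\Sigma_{[\xi]})\le I(\xi;y)\le\mathcal J .
$$

By (7), the gap is $O((\epsilon+\beta)R)$.

Fix $\xi$ and write $y=\Sigma_\xi^{1/2}\zeta$. Set

$$
M_{\xi'}=I-\Sigma_\xi^{1/2}\Sigma_{[\xi']}^{-1}\Sigma_\xi^{1/2},\qquad X_{\xi'}=\zeta^*M_{\xi'}\zeta-\operatorname{tr}M_{\xi'},\qquad d_{\xi'}=b_{\xi'}-b_\xi .
$$

Then $\|M_{\xi'}\|\le K\epsilon$ and $\|M_{\xi'}-(\Sigma_{[\xi']}-\Sigma_\xi)\|_F\le K\epsilon\sqrt R$. Polarization and expansion of $\log\det$ give, uniformly,

$$
\begin{aligned}
\operatorname{tr}M_{\xi'}M_{\xi''}&=\langle d_{\xi'},d_{\xi''}\rangle+O((\epsilon+\beta)R),\\
\log(f_{[\xi']}/f_\xi)(y)&=X_{\xi'}-\tfrac12|d_{\xi'}|^2+O((\epsilon+\beta)R).
\end{aligned}
$$

It remains to compare the endpoints of

$$
\varphi(t)=-\mathbb E\log\int\exp\Big(\sqrt t\,X_{\xi'}+\sqrt{1-t}\,\langle d_{\xi'},\mathbf G\rangle-\tfrac12|d_{\xi'}|^2\Big)\pi(d\xi'),
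$$

because $\varphi(0)$ averages over $\xi$ to $I(\xi;b_\xi+\mathbf G)$.

Put $U(\xi',\xi'')=\operatorname{Re}\zeta^*M_{\xi'}M_{\xi''}\zeta-\langle d_{\xi'},d_{\xi''}\rangle$. Gaussian integration by parts in $\zeta$ and $\mathbf G$ yields

$$
\varphi'(t)=\tfrac12\,\mathbb E\big[U(\xi',\xi'')-U(\xi',\xi')\big],
$$

where $\xi',\xi''$ are drawn independently from the normalized integrand. So $|\varphi'|\le\mathbb E\sup|U|$. There are at most $e^{2\Lambda}$ matrices $M_{\xi'}M_{\xi''}$, each of norm $O(\epsilon^2)$ and Frobenius norm $O(\epsilon\sqrt R)$. By (9) and a union bound,

$$
\mathbb E\sup|U|\le K\big((\epsilon+\beta)R+\epsilon\sqrt{R\Lambda}+\epsilon^2\Lambda\big).\qquad∎
$$

*Application to weak signals.* Set

$$
\omega=p^{a/100},\qquad\delta=\omega/\sqrt D,\qquad R=2D\delta\tau,\qquad E=\eta\tau\sqrt D/n .
$$

Assumption 2 gives $r,D\ge\omega^{100}$ and $\tau\le\omega^{1/4}$. Call an event *overwhelming* if its complement has probability smaller than every fixed power of $1/p$. The following bounds hold on an overwhelming event $\Omega$, for all $i\ne j$ and all $\lambda\in\mathbb R^n$:

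$$
\begin{gathered}
\big|\|\Delta_i\|_F^2-D\big|\le\omega^{-20}D,\qquad|\operatorname{tr}\Delta_i\Delta_j|\le\omega^{-40}\sqrt D,\\
\Big\|\sum_i\lambda_i\Delta_i\Big\|\le Kr^{-1/4}\big(\sqrt D\,\|\lambda\|_\infty+\|\lambda\|_1\big).
\end{gathered}\tag{17}
$$

The first follows from (10) and Gaussian hypercontractivity for polynomials of degree four. The second follows from (9) with $t=\omega$, conditionally on $\Delta_i$.

For the third, let $m=\lceil\sqrt D\rceil$ and first take $\lambda\in\{0,\pm1\}^n$ with at most $m$ nonzero entries. There are at most $(2n+1)^m\le e^p$ such vectors. Applying (9) with $t=Kp$ on a $1/4$-net of the unit sphere gives

$$
\Big\|\sum_i\lambda_i\Delta_i\Big\|\le K\big(\sqrt{mp/r}+p/r\big)\le Kr^{-1/4}\sqrt D .
$$

The convex hull of these vectors is $\{\|\lambda\|_\infty\le1,\ \|\lambda\|_1\le m\}$, which proves the claim.

Let $\Theta$ be the set of $\theta=(u_iu_i^*)_i$ with $\|u_i\|^2\le\delta$ and $\sum_i\|u_i\|^2\le2\tau$, equipped with the norm $|\theta|^2=\sum_i\|\theta_i\|_F^2$. On $\Omega$, for $\theta,\theta'\in\Theta$, we have $D|\theta|^2\le R$ and

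$$
\|\Delta(\theta)\|\le\omega^{-20},\qquad\big|\|\Delta(\theta-\theta')\|_F^2-D|\theta-\theta'|^2\big|\le K\omega^{-20}R .
$$

For the operator norm, apply (17) to the real and imaginary parts of the coefficients in each of the $\tau^2$ blocks.

Partition $\Theta$ by recording, on a polynomially fine grid, the $u_i$ with $\|u_i\|^2\ge\omega^{-6}\delta$. There are at most $2\tau\omega^6/\delta$ of them. The others contribute at most $\omega^{-6}R$ to $D|\theta|^2$. Choosing one representative per cell gives $\beta=K\omega^{-3}$ and $\Lambda\le K\tau^2\omega^6\log p/\delta$.

Lemma 3 now has the following consequence on $\Omega$. Suppose that $\theta_\xi\in\Theta$, and that $\Sigma_\xi-I-\Delta(\theta_\xi)$ has norm at most $K\omega^{-20}$ and Frobenius norm at most $K\omega^{-20}\sqrt R$. Then, with $\mathbf G$ consisting of $n$ independent copies of $G$,

$$
\big|I(\xi;y)-I(\xi;\sqrt D\,\theta_\xi+\mathbf G)\big|\le K\omega^{-2}\tau\sqrt D . \tag{18}
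$$

*Upper bound.* Reveal $A$ to the receiver and split the users as in (12). By (11), the strong users contribute at most $K\tau\log^2p\,\sqrt D/\omega$ per symbol. The weak outputs contribute negligibly off $\Omega$, since their information is at most $p^K\max_i\operatorname{tr}C_i$.

On $\Omega$, multiply $Y_t^{\rm w}$ by $\hat B_t^{-1/2}\otimes I$. This changes the information by at most $H(\hat B_t)\le K\tau^2\log p$. With a fine enough rounding, (13) shows that (18) applies.

Jensen's inequality, applied to the eigenvalues of the $B_t$, gives

$$
\mathbb E\sum_{i,t}\|u_{it}\|^2\le\frac{N\rho}{\sigma^2+\rho}\le\frac{N\eta}{\sigma^2}.
$$

The Gaussian channel in (18) acts independently on each user. Concavity of $\phi_\tau$ therefore yields

$$
\sum_tI(\theta_t;\sqrt D\,\theta_t+\mathbf G)\le Ln\,\phi_\tau(E/\sigma^2)\le Ln\,\phi_\tau(E)/\sigma^2 .
$$

Each term on the left is at most $R/2$, so removing the factor $\sigma^{-2}$ costs at most $LR/p$. All errors are $O(\omega^{-1/4}\sqrt D)$ per symbol, as required.

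*Lower bound: the input.* Take $w$ nearly optimal for $\phi_\tau(E)$, and let $q=\mathbb P(\|w\|^2>\omega)\le E/\omega$. Coordinatewise entropy bounds give

$$
\phi_\tau(E')\le K\tau^2\log(2+E')\qquad\text{for all }E'\ge0. \tag{19}
$$

Condition on $\|w\|^2\le\omega$, or take $w=0$ if $q=1$. With $h_2$ the binary entropy, this loses at most

$$
h_2(q)+q\,\phi_\tau(E/q)\le K\tau^2E\log p/\omega .
$$

After multiplication by $n/\tau$, this is within the allowed error. By concavity of mutual information we may also make $w$ unitarily invariant. Then $\mathbb E\,ww^*=(\eta'\sqrt D/n)I$ for some $\eta'\le\eta$.

Let the $u_i$ be independent copies of $D^{-1/4}w$, and send $x_i=(1-\eta')^{-1/2}u_i$, independently in each data block. The power is $\eta'/(1-\eta')\le\rho$. After multiplication by $\sqrt{1-\eta'}$, the output has covariance

$$
\Sigma=B\otimes I+\Delta(\theta),\qquad B=(1-\eta')I+\sum_iu_iu_i^*,\qquad\mathbb EB=I .
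$$

Each entry of $B-I$ is a sum of independent centered terms bounded by $2\delta$, with total variance at most $\delta\tau$. By the scalar Bernstein inequality, $\Omega'=\{\|B-I\|\le\omega^{-20}\}$ is overwhelming. On this event $\theta\in\Theta$.

For $A\in\Omega$, condition the input on $\Omega'$, whiten by $\hat B$, and apply (18). Removing the conditioning costs $O(1)$. Since the users are independent,

$$
I(x_t;Y_t|A)\ge n\,I(w;ww^*+G)-K\omega^{-2}\tau\sqrt D. \tag{20}
$$

*Lower bound: learning the covariances.* Begin the frame by observing each user alone, at unit power, in $T=\lceil\omega^3r\rceil$ blocks. This takes a fraction at most $2\omega^{-47}$ of the frame. The loss is negligible because $nI(w;ww^*+G)\le R$.

Let $\mathcal O$ denote these observations. Then $I(x;Y)\ge\sum_tI(x_t;Y_t|\mathcal O)$, the sum running over data blocks, and

$$
I(x_t;Y_t|\mathcal O)\ge I(x_t;Y_t|A)-I(A;Y_t|x_t,\mathcal O). \tag{21}
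$$

Estimate $C_i$ by its sample covariance minus $I$. The errors are independent and centered, with mean squared Frobenius norm at most $Kp^2/T\le K\omega^{-3}D$. Substitute these estimates in $\Sigma$ and project, in Frobenius norm, onto $\{X\succeq I/2\}$. Call the result $\hat\Sigma$.

On $\Omega\cap\Omega'$ we have $\Sigma\succeq I/2$, so the projection cannot increase the error. Off this event, $\mathrm{KL}(\Sigma\|\hat\Sigma)$ contributes negligibly, since its second moment is polynomial by (7). Hence

$$
I(A;Y_t|x_t,\mathcal O)\le\mathbb E\,\mathrm{KL}(\Sigma\|\hat\Sigma)\le K\omega^{-3}D\delta\tau=K\omega^{-2}\tau\sqrt D .
$$

With (20) and (21), this completes the proof. ∎

### D. Proof of Corollary 1

(i) We show that $\phi_\tau(E)\sim E\sqrt{\ell/2}$ as $E\to0$, where $\ell=\log(1/E)$. For $\tau=1$ this is the known low-power behavior of the optical intensity channel [14], [15].

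Let $E\le1/2$ and $\lambda=\|w\|^2$. As reference output law, mix the law of $G$, with weight $1-E$, and the density proportional to $e^{-\|X\|_F}$, with weight $E$. The divergence of the output given $w$ from this law is at most

$$
\min\{\lambda^2/2+2E,\ \ell+\lambda+K_\tau\}.
$$

Splitting at $\lambda=\sqrt{2\ell}$ gives

$$
\phi_\tau(E)\le E\big(\sqrt{\ell/2}+K_\tau\big). \tag{22}
$$

Conversely, fix $\epsilon>0$ and let $\lambda=(1+2\epsilon)\sqrt{2\ell}$. Send $\sqrt\lambda$ times the first basis vector with probability $q=E/\lambda$, and zero otherwise. Thresholding the first diagonal entry at $(1+\epsilon)\sqrt{2\ell}$ has error probability $o(q)$. By Fano's inequality, the information is at least $(1-o(1))q\ell$. Let $\epsilon\to0$ and apply Theorem 2.

(ii) For $u$ uniform on the unit sphere of $\mathbb C^\tau$, let $j_\tau(s)=\tau^{-1}I(u;\sqrt{s\tau}\,uu^*+G)$. Its limit is well known, and we recall the derivation. With $X=\sqrt s\,uu^*+G/\sqrt\tau$,

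$$
j_\tau(s)=s-\frac1\tau\,\mathbb E\log\int e^{\tau\sqrt s\,u'^*Xu'}\,du' .
$$

The spectral measure of $X$ converges to the semicircle law $\mu$ on $[-2,2]$, and its smallest eigenvalue converges to $-2$. Its largest eigenvalue converges to $\lambda_+$, equal to $2$ for $s\le1$ and to $\sqrt s+1/\sqrt s$ for $s>1$ [19]. By [20, Theorem 6], $\tau^{-1}$ times the logarithm of the integral then converges to

$$
\inf_{z\ge\lambda_+}\Big\{\sqrt s\,z-1-\int\log\big(\sqrt s\,(z-t)\big)\,\mu(dt)\Big\}.
$$

The infimum is attained at $z=\sqrt s+1/\sqrt s$. Expectations converge too, since the normalized logarithm is bounded by $\sqrt s\|X\|$. Thus $j_\tau(s)$ tends to $s/2$ for $s\le1$, and to $\log s+1/(2s)$ for $s\ge1$.

Monotonicity in $s$ makes the convergence locally uniform. Also $j_\tau(s)\le s/2$, and (6) with a $(1+s)^{-1/2}$-net of the sphere gives $j_\tau(s)\le K\log(2+s)$. Therefore $\sup_sj_\tau(s)/\sqrt s\to\chi$.

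In $\phi_\tau(E)$ we may take $w=\sqrt\lambda\,u$, with $\lambda$ independent of $u$. For $Z=ww^*+G$,

$$
I(w;Z)\le I(\lambda;Z|u)+I(u;Z|\lambda)\le\phi_1(E)+(\chi+o(1))E\sqrt\tau .
$$

By (19) and (22), $\phi_1(E)\le KE\sqrt{\log p}=o(E\sqrt\tau)$. The upper bound of Theorem 2 now gives $\mathcal C\le(\chi+o(1))\eta\sqrt{\tau D}$.

For the lower bound, keep only $\lceil\sqrt{\tau D}\rceil$ users. The condition on $L$ in Theorem 2 then holds, and $E\le\sqrt\tau$. Let $s_*\ge1$ attain $\chi$. Take $\lambda=\sqrt{s_*\tau}$ with probability $E/\sqrt{s_*\tau}$, and $\lambda=0$ otherwise. Then $I(w;Z)\ge I(u;Z|\lambda)=(\chi+o(1))E\sqrt\tau$, and Theorem 2 concludes the proof. ∎
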